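# With Chosen Gold Labels, Transfer Calibration Costs Detection Rather Than Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer-calibrated prediction-powered inference pays for learning its correction to the source model. Suppose the correction involves $s$ blocks of $m$ features, out of $p$ features in all. With random gold labels, its cost is at least of order $s\{m+\log(p/sm)\}$ labels. We ask what it costs when the analyst chooses which $n$ points of the pool to label. In the Gaussian transfer model with $sm\ll n\ll p$, the minimax cost is asymptotically $s\nu$ labels, where $\nu-m\log(1+\nu/m)=2\log(p/n)$. This equals $2s\log(p/n)$ for a sparse correction and $2s\sqrt{m\log(p/n)}$ for large blocks. Two rounds of labeling attain it, and no sequential rule does better. One round cannot beat the rate of random labels. Our two-round estimator is exactly unbiased on every pool, with no model assumption.

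## 1 Introduction

An analyst who wants the mean of an expensive outcome often has a large unlabeled pool, a pretrained source model, and a budget of $n$ gold labels. Prediction-powered inference (PPI) averages the model's predictions and uses the labels to remove their bias (Angelopoulos et al., 2023a,b). Vadlamani et al. (2026) use the labels a second time, through cross-fitting (Zrnic & Candès, 2024a), to learn a correction to the source model.

Suppose there are $N$ unlabeled points and $p$ features, the noise and signal variances are $\sigma^2$ and $V_t$, and the correction is $s$-sparse and estimable. Their Theorems 4 and 5 give the minimax mean squared error as

$$
\frac{\sigma^2}{n}+\frac{V_t}{n+N}+\frac{N}{n+N}\cdot\frac{\sigma^2}{n^2}\,\mathcal C,
\qquad s\log(ep/s)\lesssim\mathcal C\lesssim s\log p. \tag{1}
$$

We call $\mathcal C$ the *calibration cost*. When $N\gg n$, it is the number of labels lost relative to an oracle that knows the correction.

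Their Bayes decomposition traces this cost to two factors: the uncertainty about the correction, and the chance imbalance between labeled and unlabeled features. Calibration shrinks the first factor and takes the second as given. Yet the gold set is typically drawn from a pool whose features are already known. *How much of the calibration cost remains if we may choose the gold set?*

We answer this for corrections supported on $s$ blocks of $m$ features. A block may be the embedding from one layer or the inputs of one linear adapter, and $m=1$ is the sparse case. Up to factors $1+o(1)$, the costs are as follows.

| Gold labels | $m=1$ | $m\gg\log p$ |
|---|---|---|
| Random, or chosen in one round | at least $2s\log(p/s)$ | at least $sm/8$ |
| Chosen in two or more rounds | exactly $2s\log(p/n)$ | exactly $2s\sqrt{m\log(p/n)}$ |

**Core Methodology.** The first round uses almost all the labels to list nearly $n$ features that may carry the correction. The second round chooses the few remaining labels so that the whole gold set is balanced on this list. A listed block then costs almost nothing, so it only has to be *detected*. To preserve unbiasedness, we cross-fit the selection as well as the predictor. We balance many candidate gold sets at once, by a rule that does not know which one is being labeled.

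**Key Differentiators.** Active inference tunes the labeling probabilities (Zrnic & Candès, 2024b; Kluger & Bates, 2026). Our probabilities are uniform, and the gain comes from dependence between the choices. Balanced sampling and balanced designs use such dependence for features fixed in advance (Deville & Tillé, 2004; Wang & Li, 2022; Harshaw et al., 2024). Cytrynbaum (2026) studies their limits in high dimension.

The closest methods select covariates from earlier outcomes and then balance them, in clinical trials (Zhang et al., 2022; Guo et al., 2024) or by cross-fitted weighting (Jin & Zubizarreta, 2025). To our knowledge, the optimal risk of such a strategy was unknown. We find *its exact constant*, with a lower bound over *all sequential rules and all estimators*.

The gap between the estimation rate (Lounici et al., 2011; Su & Candès, 2016) and the threshold for selecting blocks (Ingster & Stepanova, 2014; Butucea et al., 2023) is known. Our contribution is to show that the labeling protocol decides which of them governs inference on a mean.

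## 2 Gold-label selection and PPI rectification

**Setting.** The pool has $M=n+N$ points $(S_i,X_i,Y_i)$. The source score $S_i$ and the features $X_i\in\mathbb R^p$ are visible, while $Y_i$ must be requested. The target is $\theta=\mathbb EY$, and we write $U=Y-S$. The features form $G=p/m$ blocks of size $m$. We are given a sparsity level $s$ and a fixed bound $V$ on the squared norm of the correction. Put

$$\Lambda=\lceil\log(pM)\rceil,\qquad \ell=\log(p/n).$$

**Assumption 1.** $M=Bn$ for an integer $B\ge2$. As $n\to\infty$, we have $sm\le n/\Lambda^{14}$ and $\ell/\log\Lambda\to\infty$.

All statements are for large $n$, and $c,C$ denote positive constants. The design uses

$$K=\Lambda,\qquad H=\lceil\log_2B\rceil\le2\Lambda,\qquad R=\lfloor n/\Lambda^5\rfloor,\qquad q=\lfloor n/(m\Lambda^{13})\rfloor .$$

**Groups and the first round.** Write $n=n_1+\dots+n_K$, with terms differing by at most one. Without looking at the data, split the pool into subpools $\mathcal P_1,\dots,\mathcal P_K$. Subpool $k$ consists of $B$ *groups* of size $n_k$, indexed by $\mathbb Z_B$.

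In each subpool, draw an edge from group $a$ to group $a+2^h$ for every $a$ and $0\le h<H$. Each group meets $2H$ edges. Along each edge form $R$ pairs, with one point from each endpoint, using no point twice. The unpaired points of a group form its *core*.

Draw $a_1,\dots,a_K$ independently and uniformly from $\mathbb Z_B$. In round one, label the core of group $a_k$ in each subpool $k$. This leaves at most $4n/\Lambda^3$ labels.

**Screening and calibration.** Center each labeled core by passing to orthonormal contrasts. That is, multiply its rows $(X_i,U_i)$ by a matrix whose rows are an orthonormal basis of $\mathbf 1^\perp$. For fold $k$, let $(x_i,y_i)$ be the contrasts from the *other* folds, and let $x_{ij}$ denote block $j$ of $x_i$. We use two passes of marginal screening (Fan & Lv, 2008).

1. On the first $\lfloor n/\Lambda\rfloor$ contrasts, let $W_0$ be the $2s$ blocks with the largest $\|\sum_ix_{ij}y_i\|$.
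2. On the remaining contrasts, regress $y$ on $x_{W_0}$ by least squares. Let $\hat\delta^{(-k)}$ be the coefficient, projected onto the ball of radius $\sqrt V$.
3. Repeat step 1 on these remaining contrasts, with the least-squares residuals as responses. Let $W_1$ be the top $q$ blocks outside $W_0$.

The list $W=W_0\cup W_1$ has $d=(2s+q)m\sim n/\Lambda^{13}$ coordinates. We suppress its dependence on $k$.

**Balancing.** We now swap points within pairs so that all groups of $\mathcal P_k$ have nearly the same sum of $X_W$. Let $t_a$ be this sum for group $a$, with each paired point replaced by the midpoint of its pair. The average of the $t_a$ is $\bar t=n_k\bar X_{\mathcal P_k,W}$.

For an edge $e$, let $A_e\in\mathbb R^{d\times R}$ hold the half-differences of its pairs, tail minus head. A sign vector $w_e\in\{\pm1\}^R$ records which pairs are kept ($+1$) or swapped ($-1$). Let $\nabla$ be the incidence matrix, with $\nabla_{ea}=1$ at the tail of $e$ and $-1$ at its head. Define the flow $\phi=\nabla(\nabla^\top\nabla)^+t$. Since $\nabla^\top\phi=t-\bar t$, after swapping we have

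$$\sum_{i\in\text{group }a}X_{i,W}-\bar t=\sum_e\nabla_{ea}(\phi_e+A_ew_e). \tag{2}$$

It therefore suffices to make each $\phi_e+A_ew_e$ small. We consider two ways to choose $w_e$.

*Exhaustive rounding* minimizes $\|\phi_e+A_ew\|$ over all sign vectors.

*Walk rounding* starts from $z_e=-A_e^\top(A_eA_e^\top)^{-1}\phi_e$, replaced by $0$ if it is undefined or lies outside $[-1,1]^R$. It then applies the Gram–Schmidt walk (Bansal et al., 2019; Theorem 1.3 in the arXiv version). Given vectors $v_i$ of norm at most one and $z\in[-1,1]^R$, this polynomial-time algorithm returns random signs $w$ for which $\sum_i(w_i-z_i)v_i$ is sub-Gaussian with variance proxy $40$.

Following Harshaw et al. (2024), we append standard basis vectors to the features. We take $v_i=3^{-1/2}(\mathbf e_i,\,A_{e,i,W_0}/b_0,\,A_{e,i,W_1}/b_1)$, where $b_j=\max_i\|A_{e,i,W_j}\|$. Given the data, for all $u$ and $v$,

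$$
\mathbb E\langle u,w_e-z_e\rangle^2\le120\|u\|^2,\qquad
\mathbb E\langle v,A_e(w_e-z_e)\rangle^2\le120\big(b_0^2\|v_{W_0}\|^2+b_1^2\|v_{W_1}\|^2\big). \tag{3}
$$

**Rectification.** Let $L_k$ be group $a_k$ after swapping. In round two, label its remaining points. With $\hat f^{(-k)}_i=S_i+X_i^\top\hat\delta^{(-k)}$, define

$$
\hat\theta=\frac1M\sum_k\sum_{i\in\mathcal P_k}\hat f_i^{(-k)}+\frac1n\sum_k\sum_{i\in L_k}\big\{Y_i-\hat f_i^{(-k)}\big\}. \tag{4}
$$

This is the TC–Cross-PPI++ estimator of Vadlamani et al. with weight $N/M$, applied to the selected labels, with each fold given its own share of the pool.

**Proposition 1 (Unbiasedness).** *For every fixed pool and either rounding, each point is labeled with probability $n/M$, and $\mathbb E\hat\theta=M^{-1}\sum_{i\le M}Y_i$.*

The second round deliberately cancels the imbalance of the first, so its points are not uniform given the first round. Even so, no inverse-probability weights are needed.

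## 3 Balancing as a free refit: protection under misspecification

A design that balances some features might damage the estimate in other directions. To first order, walk rounding does not, whatever the form of the true correction.

For fold $k$, let $\beta^{(k)}$ be the population least-squares slope of $U$ on $X_W$. Let $\hat\theta^\circ$ be (4) computed from the *unswapped* groups, with predictors $S+X_W^\top\beta^{(k)}$. This is an infeasible cross-fitted estimator on randomly drawn labels.

**Theorem 1 (Free refit).** *Suppose Assumption 1 holds and the points are i.i.d. Suppose $X-\mathbb EX$ has bounded sub-Gaussian norm, the eigenvalues of $\operatorname{Cov}(X)$ are bounded away from zero, and $\mathbb E(U-\mathbb EU)^4$ is bounded. With walk rounding,*

$$n\,\mathbb E(\hat\theta-\hat\theta^\circ)^2\le C/\Lambda .$$

Selection thus acts as a population refit of the correction on all listed features. In each fold, the refitted residual variance is at most that of the source score and at most that of $\hat f^{(-k)}$. Any $\sqrt n$-scale limit theorem for $\hat\theta^\circ$ carries over to $\hat\theta$.

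## 4 Exact rates and Minimax Optimality

We use the Gaussian transfer model of Vadlamani et al.:

$$S=\mu_s+\xi,\qquad X=\mu+Z,\qquad Y=\theta+\xi+Z^\top\delta+\varepsilon .$$

Here $\xi\sim N(0,V_s)$, $Z\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent, with $V_s$ and $\sigma^2>0$ fixed. The locations $(\theta,\mu_s,\mu)$ are arbitrary. The correction $\delta$ has at most $s$ nonzero blocks and satisfies $\|\delta\|^2\le V$. As in (1), the cost of a procedure is

$$
\frac{n^2M}{\sigma^2N}\ \sup_{\theta,\mu_s,\mu,\delta}\left\{\mathbb E(\hat\theta-\theta)^2-\frac{\sigma^2}n-\frac{V_s+\|\delta\|^2}M\right\}.
$$

Let $\mathcal C_r$ be the least cost over all randomized procedures that request $n$ distinct labels in $r$ rounds. Each round may depend on the pool and on earlier labels. Thus $\mathcal C_1$ includes random labeling, and $\mathcal C_n$ allows fully sequential selection.

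Let $I_m(x)=\frac12\{x-m\log(1+x/m)\}$ for $x\ge0$, and let $\nu_m$ be its inverse. The function $\nu_m$ is concave and vanishes at zero. Elementary bounds on the logarithm give

$$2\max\{t,\sqrt{mt}\}\le\nu_m(t)\le2t+2\sqrt{mt}. \tag{5}$$

**Theorem 2 (Two-round upper bound).** *Under Assumption 1, the estimator (4) with exhaustive rounding has cost at most $(1+o(1))\,s\,\nu_m(\ell)$. If $sm^{3/2}\le n/\Lambda^5$, which always holds when $m=1$, the same is true with walk rounding.*

**Theorem 3 (Minimax lower bounds under selection).** *Under Assumption 1,*

$$
\mathcal C_n\ge(1-o(1))\,s\,\nu_m(\ell),\qquad
\mathcal C_1\ge(1-o(1))\,s\max\Big\{\frac m8,\ 2\log\frac p{sm}\Big\}.
$$

**Remark 1 (Minimax optimality).** Together, the two theorems give

$$\mathcal C_2\ \sim\ \mathcal C_n\ \sim\ s\,\nu_m\big(\log(p/n)\big).$$

Further rounds do not change the constant, and neither does giving up unbiasedness. For two examples, take $M$ polynomial in $n$.

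- If $s=1$, $m\sim n^{0.9}$ and $p\sim n^2$, the cost falls from at least order $n^{0.9}$ to $2n^{0.45}\sqrt{\log n}$.
- If $m=1$, $s\le\sqrt n$ and $p\sim ne^{\sqrt{\log n}}$, it falls from order $s\log n$ to $2s\sqrt{\log n}$.

The proofs show that the analyst pays for the part of $\delta$ outside a learned subspace of dimension roughly $n$. Selection therefore helps when such a subspace is easier to find than $\delta$ itself. This fails for a rank-one matrix correction, the simplest linear analogue of a LoRA update.

**Proposition 2 (Rank-one corrections).** *Let $\delta$ instead range over rank-one $\sqrt p\times\sqrt p$ matrices with $\|\delta\|^2\le V$. If $n\Lambda^2=o(p)$ and $p\le n^2$, then $\mathcal C_n\ge c\sqrt p/\Lambda$.*

The estimation rate for this class is of order $\sqrt p$ in the same units (Candès & Plan, 2011). Selection gains at most a logarithmic factor over it.

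## 5 Concluding Remarks

With random gold labels, the calibration cost is the cost of estimating the correction. With one round of feedback, it is the cost of placing the correction on a list of about $n$ features.

The gain concerns the second-order term in (1), and its exact constant is proved only in the isotropic Gaussian model. We have not optimized the powers of $\Lambda$, which are too large to serve as practical tuning, and we report no experiments. We leave open the range where $p/n$ is polylogarithmic, as well as polynomial-time attainment when $sm^{3/2}>n/\Lambda^5$.

## A Proofs for the design and the upper bound

Write $\nu=\nu_m(\ell)$. Assumption 1 and (5) give $q\ge s\Lambda$, $d\ge n^{1/14}/2$ and $\sqrt m\le\nu\le4m\Lambda$.

### A.1 Unbiasedness and the free refit

**Proof of Proposition 1.** Condition on $(a_l)_{l\ne k}$ and on the randomness used for rounding in subpool $k$. This fixes $\hat f^{(-k)}$ and the final partition of $\mathcal P_k$ into $B$ equal groups, while $a_k$ remains uniform. Each point of $\mathcal P_k$ therefore lies in $L_k$ with probability $1/B=n/M$. The predictions cancel in expectation, and fold $k$ contributes $M^{-1}\sum_{\mathcal P_k}Y_i$ to (4). ∎

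**Lemma 1 (Fractional balance).** *Fix $W$ and assume the conditions of Theorem 1 on $X$. Then $\phi_e$ is centered, sub-Gaussian with variance proxy $Cn$, and independent of the points paired along $e$. On an event $E_e$ of probability at least $1-n^{-4}$, we have $A_eA_e^\top\succeq cRI$ and $z_e=-A_e^\top(A_eA_e^\top)^{-1}\phi_e$.*

*Proof.* The circulant matrix $\nabla^\top\nabla$ has eigenvalues $\sum_{h<H}4\sin^2(\pi2^hj/B)$ for $j\in\mathbb Z_B$. For $j\ne0$, the distance from $2^hj/B$ to the integers starts at $1/B$ or more. It doubles until it is at least $1/4$, which happens for some $h<H$. These eigenvalues are therefore at least $2$.

For an edge $e$ from $a$ to $b$, we have $\phi_e=\sum_g\gamma_gt_g$ with $\gamma=(\nabla^\top\nabla)^+(\mathbf e_a-\mathbf e_b)$. Thus $\sum_g\gamma_g=0$ and $\|\gamma\|\le1$. The pseudoinverse is symmetric with constant diagonal, so $\gamma_a+\gamma_b=0$.

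In $\phi_e$, a core point of group $g$ has coefficient $\gamma_g$. A point paired between $g$ and $g'$ has coefficient $(\gamma_g+\gamma_{g'})/2$. These coefficients sum to zero, their squares sum to at most $n_k$, and they vanish on the pairs of $e$. This proves the first claim.

The columns of $A_e$ are i.i.d., centered and sub-Gaussian, and $d=o(R)$. Hence $A_eA_e^\top\succeq cRI$ except with probability $2e^{-cR}$ (Vershynin, 2018, Theorem 4.6.1). All columns have squared norm at most $Cd$ except with probability $Re^{-d}$. Given such an $A_e$, each coordinate of $A_e^\top(A_eA_e^\top)^{-1}\phi_e$ has variance proxy $Cnd/R^2\le C\Lambda^{-3}$. Some coordinate exceeds one in absolute value with probability at most $2Re^{-c\Lambda^3}$. ∎

**Proof of Theorem 1.** Fix $k$, and condition on the other subpools and on all the $a_l$. Put $r=U-X_W^\top\beta^{(k)}$ and $v=\beta^{(k)}-\hat\delta^{(-k)}$. Then $\|v\|\le C$, the centered fourth moment of $r$ is bounded, and $\operatorname{Cov}(X_W,r)=0$.

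Let $\rho_e\in\mathbb R^R$ hold the half-differences of $r$ along $e$. By (2), fold $k$ contributes

$$\sum_e\nabla_{ea_k}\big\{\rho_e^\top(w_e-\mathbf 1)+v^\top(\phi_e+A_ew_e)\big\}$$

to $n(\hat\theta-\hat\theta^\circ)$. Dropping the index $e$, each term in braces equals

$$(\rho+A^\top v)^\top(w-z)\;-\;\rho^\top\mathbf 1\;+\;\rho^\top z\;+\;v^\top(\phi+Az).$$

The first two summands have second moments $O(R)$, by (3) and by independence of the pairs.

On $E_e$ the fourth summand vanishes. For the third, $\phi$ is independent of $(A,\rho)$, and $A\rho$ is a sum of $R$ i.i.d. vectors with mean $\frac12\operatorname{Cov}(X_W,r)=0$. Therefore

$$\mathbb E[(\rho^\top z)^2;E_e]\le CnR^{-2}\,\mathbb E\|A\rho\|^2\le Cnd/R=O(R).$$

Off $E_e$, we have $|\rho^\top z|\le\|\rho\|_1$ and $\phi+Az\in\{0,\phi\}$. The last two summands thus have fourth moments $O(n^4)$, and contribute $O(1)$ by Cauchy–Schwarz.

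There are $2KH\le4\Lambda^2$ terms over all folds. Minkowski's inequality gives $n^2\mathbb E(\hat\theta-\hat\theta^\circ)^2\le C\Lambda^4R\le Cn/\Lambda$. ∎

### A.2 Screening

**Lemma 2 (Energy missed by a list).** *Let $(x_i,y_i)$, $i\le n'$, be i.i.d. with $x\sim N(0,I)$ and $y=x^\top\delta+\varepsilon$, where $n'\ge2$. Suppose there are at most $G$ blocks, of which at most $s$ are nonzero. Let $W$ be the $q'\ge2s$ blocks with the largest $\|\sum_ix_{ij}y_i\|$. If $\ell'=\log(2G/q')\ge1$, then*

$$\mathbb E\|\delta_{W^c}\|^2\le(1+30\ell'^{-1/3})\,\frac{(\sigma^2+\|\delta\|^2)\,s\,\nu_m(\ell')}{n'-1}.$$

*Proof.* Put $\tau^2=\sigma^2+\|\delta\|^2$, $\nu'=\nu_m(\ell')$ and $\eta=\ell'^{-1/3}$. Given $y$, the vector $\sum_ix_iy_i/\|y\|$ is $N(\|y\|\delta/\tau^2,\ I-\delta\delta^\top/\tau^2)$. Let $T_j$ be the squared norm of its $j$th block.

For a zero block, $T_j\sim\chi^2_m$, so $\mathbb P(T_j\ge m+x)\le e^{-I_m(x)}$ by Chernoff's bound. For a nonzero block, put $\lambda=(n'-1)\|\delta_j\|^2/\tau^2$. Since $\|y\|^2/\tau^2\sim\chi^2_{n'}$, we get $\mathbb ET_j=m+\lambda$ and $\operatorname{Var}T_j\le2m+12\lambda$.

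It suffices to show that $\lambda\,\mathbb P(j\notin W)\le(1+30\eta)\nu'$. This is immediate if $\lambda\le(1+\eta)^2\nu'$. Otherwise, write $x=\lambda/(1+\eta)=(1+u)\nu'$ with $u\ge\eta$.

If $j$ is missed, then either $T_j<m+x$, or at least $q'/2$ zero blocks reach $m+x$. Convexity gives $I_m(x)\ge(1+u)\ell'$. Chebyshev's and Markov's inequalities, followed by (5), give

$$\lambda\,\mathbb P(j\notin W)\le\frac{8m/\lambda+48}{\eta^2}+2(1+u)\nu'e^{-u\ell'}\le26\eta\nu'+4\eta^2\nu'.\qquad∎$$

In the Gaussian model, the contrasts available to fold $k$ are $(1-o(1))n$ i.i.d. pairs of this form. Lemma 2 for step 1, and the Gaussian least-squares risk formula for step 2, give

$$\mathbb E\|\delta_{W_0^c}\|^2\le C\Lambda^2s\nu/n=o(1),\qquad \mathbb E\|\hat\delta^{(-k)}-\delta_{W_0}\|^2\le Csm/n. \tag{6}$$

Here we used $\nu_m(\log(G/s))\le\Lambda\nu$, which follows from concavity.

For step 3, condition on $W_0$ and its columns, and rotate the sample onto their orthogonal complement. This leaves $(1-o(1))n$ i.i.d. pairs with coefficient $\delta_{W_0^c}$, and step 3 is the rule of Lemma 2 for these pairs. Since $\log(2G/q)=\ell+O(\log\Lambda)\sim\ell$, we obtain, uniformly in $\delta$,

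$$\mathbb E\|\delta_{W^c}\|^2\le(1+o(1))\,\sigma^2s\nu/n. \tag{7}$$

### A.3 Exhaustive rounding

The next proof combines a second-moment calculation, as in Turner et al. (2020), with the concentration argument of Frieze (1990).

**Lemma 3.** *In the Gaussian model, for fixed $W$, $\ \mathbb E\min_w\|\phi_e+A_ew\|^2\le CR$.*

*Proof.* Rescale so that $A_e$ has standard normal entries. Let $r=\lfloor R/\Lambda\rfloor$, so that $d\log(1+r)\le r/16$.

*One step.* Let $A$ be a $d\times r$ standard Gaussian matrix, and fix $t$ with $\|t\|\le r/8$. Define

$$F=\min_{w}\|t+Aw\|,\qquad \Phi=2^{-r}\sum_{w\in\{\pm1\}^r}e^{-\|t+Aw\|^2/2},\qquad b=\frac{\|t\|^2}{1+r}.$$

Let $\omega=\langle w,w'\rangle/(1+r)$ for independent uniform sign vectors $w,w'$. Gaussian integration gives $\mathbb E\Phi=(1+r)^{-d/2}e^{-b/2}$ and

$$\frac{\mathbb E\Phi^2}{(\mathbb E\Phi)^2}=\mathbb E\Big[(1-\omega^2)^{-d/2}e^{b\omega/(1+\omega)}\Big]\le\mathbb E\,e^{2d\log(1+r)\omega^2+b\omega}\le2e^{b^2/r}.$$

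The first inequality uses $|\omega|\le r/(1+r)$ and convexity of $u\mapsto-\log(1-u)$. The second uses Cauchy–Schwarz and the fact that $\omega$ has variance proxy $1/r$.

By Paley–Zygmund, $\Phi\ge\mathbb E\Phi/2$ with probability at least $e^{-b^2/r}/8$. On that event, $F^2\le d\log(1+r)+b+2\le r$. Since $F$ is $\sqrt r$-Lipschitz in $A$, Gaussian concentration forces $\mathbb EF\le\sqrt2\,b+4\sqrt r$. Applying concentration again,

$$\mathbb P\big(F>\|t\|/4+8\sqrt{r\Lambda}\big)\le e^{-8\Lambda}. \tag{8}$$

*Iteration.* Split $A_e$ into $\Lambda$ sets of $r$ columns, and add the leftover columns to $\phi_e$. By Lemma 1, the resulting vector is independent of these sets. Its norm is at most $C\sqrt{nd}\le r/8$ except with probability $e^{-d}$.

Apply (8) to the sets in turn. Since $\Lambda=o(r)$, the residual stays below $r/8$, and it ends below $4^{-\Lambda}r+11\sqrt{r\Lambda}\le12\sqrt R$. The total failure probability is at most $n^{-6}$. On failure, compare with $w=\mathbf 1$ and use Cauchy–Schwarz. ∎

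### A.4 Proof of Theorem 2

Let $\mathcal F$ be generated by the contrasts of the labeled cores, without the indices $a_k$. It determines every list and every $\hat\delta^{(-k)}$. Gaussian contrasts are independent of Gaussian sums, and their law does not depend on which groups were drawn. Hence the following are mutually independent:

- the field $\mathcal F$;
- the indices $(a_k)$;
- the core sums and paired values of $X$;
- the core sums and paired values of $\varepsilon$;
- the variables $(\xi_i)$.

The swaps use only the first and third items and their own randomness.

Let $L=\bigcup_kL_k$, and let the subscript $M$ denote a pool average. Substitution in (4) gives

$$\hat\theta-\theta=\bar\varepsilon_L+(\bar\xi_M+\bar Z_M^\top\delta)+\frac1n\sum_kD_k,\qquad D_k=\Big\langle\delta-\hat\delta^{(-k)},\sum_{i\in L_k}(X_i-\bar X_{\mathcal P_k})\Big\rangle .$$

The term $\bar\varepsilon_L$ is $N(0,\sigma^2/n)$ and independent of the others. Given the swaps and all the listed items except $(a_k)$, each $D_k$ depends only on $a_k$ and averages to zero over it. All terms are therefore uncorrelated, and the cost at $\delta$ is exactly $\frac M{N\sigma^2}\sum_k\mathbb ED_k^2$.

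Split $D_k$ into its coordinates outside and inside $W$. The swaps do not use the former. Given $\mathcal F$, they contribute variance $n_k(N/M)\|\delta_{W^c}\|^2$ and are uncorrelated with the latter. For the latter, use (2), which has $2H$ terms. By (7), the cost is at most

$$(1+o(1))s\nu+C\Lambda^3\mathcal E,\qquad \mathcal E=\max_{k,e}\mathbb E\langle v,\phi_e+A_ew_e\rangle^2,\quad v=\delta_W-\hat\delta^{(-k)}.$$

It remains to show that $\Lambda^3\mathcal E=o(s\nu)$.

*Exhaustive rounding.* Given $\mathcal F$, the residual $\phi_e+A_ew_e$ is rotation invariant. Lemma 3 and (6) give

$$\mathcal E\le C\frac Rd\,\mathbb E\|v\|^2\le C\Lambda^8\,\frac{sm+\Lambda^2s\nu}{n}.$$

Thus $\Lambda^3\mathcal E/(s\nu)\le C\Lambda^{13}\sqrt m/n\to0$.

*Walk rounding.* We have $\mathbb E[b_0^2\mid\mathcal F]\le C(sm+\Lambda)$ and $\mathbb E[b_1^2\mid\mathcal F]\le Cd$. Off $E_e$, the uncancelled flow contributes at most $C/n$ by Cauchy–Schwarz. Hence (3) and (6) give

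$$\mathcal E\le C\Big\{(sm+\Lambda)\frac{sm}n+\frac{d\Lambda^2s\nu}n+\frac1n\Big\}.$$

Thus $\Lambda^3\mathcal E/(s\nu)\le C(\Lambda^4sm^{3/2}/n+\Lambda^{-8})\to0$. ∎

## B Proofs of the lower bounds

Rescale so that $\sigma=1$, and let $\hat L$ denote the selected set.

### B.1 Reduction to finding a subspace

Fix a prior on $\delta$ with $\|\delta\|^2=V_0\le V$. Let $\Gamma(j)$ be the supremum of $\mathbb E\|P\delta\|^2$ over all selection rules and all orthogonal projections $P$ of rank at most $j$ computed from the observations, when $(\theta,\mu_s,\mu)$ is known. Let $\Gamma_1(j)$ be the same supremum over one-round rules.

The next lemma extends Lemma 1 of Vadlamani et al. to selected labels. Identity (10) below is theirs.

**Lemma 4 (Bayes decomposition under selection).** *If $n\Lambda^2=o(p)$, then*

$$\mathcal C_n\ge n\{(1-o(1))V_0-\Gamma(n\Lambda^2+1)\}.$$

*If also $\operatorname{Cov}(\delta)=(V_0/p)I$, then $\mathcal C_1\ge n\{(1-o(1))V_0-\Gamma_1(1)\}$.*

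*Proof.* Draw $\vartheta=(\theta,\mu_s,\mu)$ uniformly from $[-T,T]^{p+2}$. We let $T\to\infty$ with $n$ fixed. Let $\omega$ collect $\delta$, all $(\xi_i,Z_i,\varepsilon_i)$, and the random seed of the procedure.

*Removing the locations.* Fix a set $L$ of size $n$. The pool, the seed and the labels in $L$ are equivalent to the pair $(\hat\vartheta_L,\mathcal I_L)$. Here $\hat\vartheta_L=(\bar Y_L,\bar S_M,\bar X_M)$, and $\mathcal I_L$ consists of the centered pool, the centered labels and the seed. This pair determines whether $\hat L=L$ and, if so, the value of $\hat\theta$.

Both $\mathcal I_L$ and $\hat\vartheta_L-\vartheta$ are functions of $\omega$. Hence the total variation distance between $(\hat\vartheta_L,\omega)$ and the independent pair $(\vartheta,\omega)$ tends to zero. For bounded $F(\omega)$, it follows that

$$\mathbb E[F;\hat L=L]=\mathbb E\big[\mathbb E(F\mid\mathcal I_L);\hat L=L\big]+o_T(1). \tag{9}$$

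The same comparison, with the loss truncated at $b$, gives

$$\mathbb E[(\hat\theta-\theta)^2;\hat L=L]\ge\mathbb E[v_{L,b};\hat L=L]-o_T(1),\qquad v_{L,b}=\inf_c\mathbb E[(c+\bar Y_L-\theta)^2\wedge b\mid\mathcal I_L].$$

As $b\to\infty$, $v_{L,b}$ increases to the integrable variable $v_L=\operatorname{Var}(\bar Y_L-\theta\mid\mathcal I_L)$. These variables do not depend on $T$, and there are finitely many sets $L$. The average risk is therefore at least $\mathbb Ev_{\hat L}-o_T(1)$.

The vector $(\bar\xi_M,\bar Z_M,\bar\varepsilon_L)$ is centered and independent of $(\delta,\mathcal I_L)$. Consequently,

$$v_L=\frac1n+\frac{V_s+V_0}M+\frac N{nM}\,g_L^\top C_Lg_L, \tag{10}$$

where $g_L=\sqrt{nM/N}(\bar X_L-\bar X_M)\sim N(0,I_p)$ and $C_L=\operatorname{Cov}(\delta\mid\mathcal I_L)$. The matrix $C_L$ depends only on contrasts within $L$, so it is independent of $g_L$. The cost is at least $n\,\mathbb E[g_{\hat L}^\top C_{\hat L}g_{\hat L}]-o_T(1)$.

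*A bound for all sets at once.* Let $D=n\Lambda^2$. Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C_L$, and put $c_i'=\min(c_i,c_D)$. Then $\|c'\|_2\le\|c'\|_1/\sqrt D$. For independent standard normals $g_i$, Lemma 1 of Laurent & Massart (2000) states that

$$\mathbb P\Big(\sum_i c_i'g_i^2<\|c'\|_1-2\|c'\|_2\sqrt x\Big)\le e^{-x}.$$

Take $x=2n\Lambda$ and a union bound over the at most $e^{n\Lambda}$ sets. Except with probability $e^{-n\Lambda}$,

$$g_L^\top C_Lg_L\ge\big(1-\sqrt{8/\Lambda}\big)\sum_{i>D}c_i\qquad\text{for every }L. \tag{11}$$

Let $P_L$ project onto the span of $\mathbb E(\delta\mid\mathcal I_L)$ and the top $D$ eigenvectors of $C_L$. Then

$$V_0\ge\sum_{i>D}c_i\ge V_0-\mathbb E(\|P_L\delta\|^2\mid\mathcal I_L).$$

Applying (9) to $\|P_L\delta\|^2$ and summing over $L$ proves the first claim.

*One round.* Now $\hat L$ depends only on the pool and the seed. We may therefore replace $C_L$ by its conditional expectation $\bar C_L$ given these. This matrix depends only on the feature contrasts within $L$, so (11) applies to it. The law of total variance gives $\bar C_L\preceq(V_0/p)I$, so its top $D$ eigenvalues sum to $o(V_0)$.

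Finally, $\mathbb E\operatorname{tr}\bar C_{\hat L}=\mathbb E\operatorname{tr}C_{\hat L}$. We also have $\operatorname{tr}C_L\ge V_0-\mathbb E(\|P_L\delta\|^2\mid\mathcal I_L)$ when $P_L$ projects onto $\mathbb E(\delta\mid\mathcal I_L)$ alone. Apply (9) again. ∎

### B.2 No small subspace captures weak blocks

We first record two information bounds. Suppose a summand $\delta^\circ$ is deleted from $\delta$. By the chain rule, the Kullback–Leibler divergence from the original law of the observations to the new one is

$$\tfrac12\mathbb E\sum_{i\in\hat L}(Z_i^\top\delta^\circ)^2\le\tfrac n2\,\mathbb E\max_{i\le M}(Z_i^\top\delta^\circ)^2\le Cn\Lambda\|\delta^\circ\|^2. \tag{12}$$

Next, let a random parameter $u$ be sub-Gaussian with variance proxy one. Let $\mathcal K$ be the average divergence from the law of the observations given $u$ to a fixed law. If $Q$ is a statistic with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le b$, then

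$$\mathbb E\,u^\top Qu\le4\mathcal K+2b. \tag{13}$$

Indeed, for fixed $Q$ and an independent standard Gaussian $g$,

$$\mathbb Ee^{u^\top Qu/4}=\mathbb Ee^{\langle u,Q^{1/2}g\rangle/\sqrt2}\le\det(I-Q/2)^{-1/2}\le e^{b/2},$$

and (13) follows from the Donsker–Varadhan inequality.

Define the prior $\pi_\lambda$ as follows. Choose $s$ distinct blocks uniformly. Independently in each, draw a vector $\delta^{(r)}$ uniformly from the sphere of radius $\alpha=\sqrt{\lambda/n}$. Set $\delta=\sum_r\delta^{(r)}$. Then $V_0=s\lambda/n$ and $\operatorname{Cov}(\delta)=(V_0/p)I$.

**Lemma 5 (Subspace lower bound).** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1/4)$. Let $D\ge1$ be such that $\ell'=\log\{p/(D+sm)\}$ satisfies $\ell'/\log\Lambda\to\infty$. Under $\pi_\lambda$ with $\lambda=(1-4\epsilon)\nu_m(\ell')$, we have $\Gamma(D)=o(V_0)$.*

*Proof.* Write $\nu'=\nu_m(\ell')$. All bounds below are uniform over the rule and the projection $P$.

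*Reduction to one block.* Let $s'$ count the indices $r$ with $\langle\delta^{(r)},P\delta\rangle>\gamma\alpha^2$. By Cauchy–Schwarz, $\|P\delta\|^2\le\gamma s\alpha^2+\alpha^2\sqrt{ss'}$. By exchangeability, it therefore suffices to show that $\langle\delta^{(1)},P\delta\rangle/\alpha^2\to0$ in probability.

Condition on $\delta'=\delta-\delta^{(1)}$. Then $\delta^{(1)}=\alpha u$ for a unit vector $u$ in a block $J$, which is uniform over at least $G/2$ free blocks. We have

$$\langle\delta^{(1)},P\delta\rangle/\alpha^2=u^\top P_{JJ}u+\langle u,(P\delta')_J\rangle/\alpha. \tag{14}$$

*A short list.* Put $n'=(1+\epsilon)n$. Let $\mathcal J$ be the set of blocks $j$ satisfying at least one of

$$\operatorname{tr}P_{jj}\ge\frac m{\Lambda^5},\qquad\|(P\delta')_j\|\ge\frac\alpha\Lambda,\qquad\Big\|\sum_{i\in\hat L}Z_{ij}Z_{ij}^\top\Big\|_{\rm op}>n'.$$

The first two conditions hold for at most $\Lambda^5D/m$ and $\Lambda^2s$ blocks, respectively. For a fixed set $L$, the third holds independently across blocks with probability at most $e^{-c_\epsilon n}$, since $m=o(n)$. The probability that some $L$ has $\Lambda^2$ such blocks is at most $e^{n\Lambda}(Ge^{-c_\epsilon n})^{\Lambda^2}\le1/G$.

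Let $\mathbb P_0$ be the law with $\delta^{(1)}$ deleted. It follows that the average of $\mathbb P_0(j\in\mathcal J)$ over free blocks is at most $C\Lambda^5e^{-\ell'}$.

*Adaptivity gives no better test.* Fix a free block $j$, and let $\mathbb P_v$ be the law when its coefficient is $v\in\mathbb R^m$. Run the rule, but halt before revealing any label that would raise the norm of this block's Gram matrix above $n'$. Halting implies $j\in\mathcal J$, so the halted record determines whether $j\in\mathcal J$.

Let $\Omega\preceq n'I$ be the Gram matrix of the revealed points. Append an artificial observation from $N((n'I-\Omega)^{1/2}v,\,I)$. The likelihood ratio of the extended record is

$$\frac{d\mathbb P_v}{d\mathbb P_0}=\exp\big(\sqrt{n'}\langle v,\Xi\rangle-n'\|v\|^2/2\big)$$

for a statistic $\Xi$ that does not depend on $v$. This ratio has $\mathbb P_0$-mean one for every $v$. Hence $\Xi\sim N(0,I_m)$ under $\mathbb P_0$, and $\Xi\sim N(\sqrt{n'}v,I_m)$ under $\mathbb P_v$.

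Averaged over $\|v\|=\alpha$, the ratio is increasing in $\|\Xi\|$. By the Neyman–Pearson lemma, the event

$$E=\{\|\Xi\|^2\ge m+(1-2\epsilon)\nu'\}$$

is most powerful at its level. The noncentrality is $n'\alpha^2\le(1-3\epsilon)\nu'$. By Chebyshev's inequality and (5), the power of $E$ is at most $(2m+4\nu')/(\epsilon\nu')^2\le3/(\epsilon^2\ell')$.

By Stirling's formula, the $\chi_m^2$ density at $m+x$ is at least $c\sqrt m\,(m+x)^{-1}e^{-I_m(x)}$. Integrate over $(1-2\epsilon)\nu'\le x\le(1-\epsilon)\nu'$. Convexity of $I_m$ and the bound $\nu'\sqrt m/(m+\nu')\ge1/2$ give

$$\mathbb P_0(E)\ge c\epsilon\,e^{-(1-\epsilon)\ell'}.$$

By Markov's inequality, $\mathbb P_0(j\in\mathcal J)\le\mathbb P_0(E)$ for all but a fraction $C_\epsilon\Lambda^5e^{-\epsilon\ell'}=o(1)$ of the free blocks. For these blocks, $\mathbb P(j\in\mathcal J\mid J=j)$ is at most the power of $E$. Therefore $\mathbb P(J\in\mathcal J)\to0$.

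*Off the list.* When $J\notin\mathcal J$, the second term of (14) is at most $1/\Lambda$ in absolute value. If $m\le\Lambda^4$, so is the first.

If $m>\Lambda^4$, condition on $J$ and apply (13) to $\sqrt m\,u$ with $Q=P_{JJ}\mathbf 1\{J\notin\mathcal J\}$. By (12) and $\lambda\le4\sqrt{m\Lambda}$,

$$\mathbb E[u^\top P_{JJ}u;\,J\notin\mathcal J]\le C\lambda\Lambda/m+2\Lambda^{-5}\le C\Lambda^{-1/2}.$$

Thus (14) tends to zero in probability. ∎

### B.3 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Every prior used below has $\lambda\le4m\Lambda$. Hence $V_0\to0$, and the prior is supported on the class.

Take $D=n\Lambda^2+1$ in Lemma 5, so that $\ell'\sim\ell$. Lemma 4 gives $\mathcal C_n\ge(1-o(1))(1-4\epsilon)s\nu_m(\ell)$. Let $\epsilon\downarrow0$.

Next take $D=1$, so that $\ell'\sim\log(p/sm)$. The one-round part of Lemma 4 and (5) give $\mathcal C_1\ge(1-o(1))\,2s\log(p/sm)$ in the same way.

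Finally, use $\pi_\lambda$ with $\lambda=m/4$. For a one-round rule, $\hat L$ and the pool are independent of $\delta$. Since $\log M=o(p)$, the average divergence caused by deleting all of $\delta$ is

$$\frac{V_0}{2p}\,\mathbb E\sum_{i\in\hat L}\|Z_i\|^2\le(1+o(1))\frac{s\lambda}2.$$

Given its support, $\sqrt m\,\delta/\alpha$ has variance proxy one. Apply (13) with $Q=P$ of rank one, and average over supports. This gives $\Gamma_1(1)/V_0\le\frac12+o(1)+2/(sm)$.

Lemma 4 then yields $\mathcal C_1\ge(1-o(1))sm/8-\frac12$. The additive constant is absorbed in the maximum, because $\log(p/sm)\to\infty$. ∎

**Proof of Proposition 2.** Let $\delta=\sqrt{\lambda/n}\;u\otimes v$ for independent uniform unit vectors $u,v\in\mathbb R^{\sqrt p}$. For a fixed projection $P$ of rank at most $n\Lambda^2+1$, the variable $F=\|P(u\otimes v)\|$ is $\sqrt2$-Lipschitz. Its mean is at most $\kappa=\{(n\Lambda^2+1)/p\}^{1/2}=o(1)$.

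Concentration on the product of spheres gives $\mathbb E\exp\{c\sqrt p\,(F-\kappa)_+^2\}\le2$. The Donsker–Varadhan inequality and (12) then give

$$\Gamma(n\Lambda^2+1)/V_0\le2\kappa^2+C(\lambda\Lambda+1)/\sqrt p .$$

Choose $\lambda=c'\sqrt p/\Lambda$ with $c'$ small enough that this is at most $1/2$. Since $p\le n^2$, we have $V_0=\lambda/n\to0$. Lemma 4, whose proof does not use sparsity, gives $\mathcal C_n\ge\lambda/3$. ∎
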